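# zkSoft: Optimal-Error Softmax Proofs with One Lookup per Entry

Claude

*Autonomous unpublished manuscript*

## Abstract

A zero-knowledge proof of language-model inference must certify the Softmax function inside a finite field. The `zkAttn` protocol of zkLLM (Sun, Li and Zhang, 2024) splits each input into $K$ segments, makes a table lookup for each, and multiplies $r$ of the results. For rows of length $n$ and output scale $\theta$, its main theorem bounds the $\ell_1$ error by $O(r(n/\theta)^{1/(r+1)})$.

We present `zkSoft`, which lowers the error to $(\frac12+o(1))\,n/\theta$. This is optimal, including the constant. It also reduces the lookups per entry from $K$ to one, and the committed tensors from $\Theta(K)$ to $O(\log r)$. The table is no larger, the field size does not depend on $r$, and each input has only one accepted output.

Two lower bounds show that a new design is needed. Products of integer tables cannot have an error exponent better than $2/(r+1)$. Low-degree gadgets that check each entry separately by lookups need essentially $K$ of them.

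## 1 Introduction

Most large language models (LLMs) are reached through an interface that hides their weights. An auditor who submits a prompt cannot tell whether the answer came from the model under audit. A zero-knowledge proof (ZKP) ties the answer to committed weights without revealing them. Sun, Li and Zhang [1] showed with zkLLM that this is feasible for 13 billion parameters.

Attention is a major cost, because it needs an exponential for each pair of tokens. In `zkAttn`, the attention protocol of [1], an input is written with $K$ digits. The lowest $L$ digits are only range-checked and the highest $M$ are tested for zero. The other $r=K-M-L$ digits select table values, whose product is the output. Theorem 7.1 of [1] bounds the $\ell_1$ error of a row by

$$
\varepsilon_{\rm attn}=O\!\left(r\,(n/\theta)^{1/(r+1)}\right). \tag{1}
$$

Smaller tables need more digits, and each further digit worsens the exponent. The protocol also checks normalization only up to a tolerance, which leaves a dishonest prover a choice of outputs [15].

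The usual remedy is to compute at higher precision and prove each truncation, as in [11, 14]. Each truncation then needs range checks, which cost further lookups. We improve the error and the number of lookups together. Our contributions are:

- **`tsign`**, a proof that all entries of a tensor are nonnegative. It uses one auxiliary tensor and no table. It adapts Boudot's scaled square [2] and the projection test of Baum and Lyubashevsky [3] to tensor sumchecks.
- **`zkSoft`**, a Softmax proof with optimal error, a unique output and one lookup per entry (Theorem 7.1). Its segments grow geometrically, following Brent's algorithm for the exponential [6].
- **Lower bounds** on the error of any protocol, on the error of products of tables, and on the number of lookups in entrywise gadgets (Section 7.4).

| Protocol | $\ell_1$ error | Lookups per entry | Committed tensors |
|---|---|---|---|
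| `zkAttn` [1] | $O(r(n/\theta)^{1/(r+1)})$ | $\ge K$ | $\Theta(K)$ |
| Digit tables with truncations, as in [11] | $O(n/\theta)$, with enough guard digits | $\ge K$ | $\Omega(K)$ |
| `zkSoft` | $(\frac12+o(1))\,n/\theta$ | $1$ | $O(\log r)$ |

We count operations and commitments. We have not implemented the protocol and make no claim about measured running time.

## 2 Technical overview

The digits of `zkAttn` serve two purposes: they prove that the input is in range, and they index the tables. We treat these purposes separately.

To prove $x\ge0$, the prover commits to $u=\lfloor\sqrt{Cx}\rfloor$ for a large public $C$. The honest residual $Cx-u^2$ is far smaller than $C$, and any residual of magnitude below $C$ forces $x>-1$. A loose bound on the residual therefore gives an exact conclusion about $x$. Random projections give such a bound for a whole tensor at once.

Segments no longer have to fit in a table, and `zkSoft` proceeds as follows:

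1. Subtract each entry from the maximum of its row.
2. Look up the exponential of the leading segment.
3. Cut the remaining digits into segments of doubling length.
4. Exponentiate each segment with a Taylor polynomial, multiply it in, and truncate.
5. Divide by the row sum and round.

A segment that is twice as long starts twice as far to the right, so it needs half as many Taylor terms. All the polynomials therefore work with integers of the same bit length, and there are only $O(\log r)$ of them.

## 3 Preliminaries

### 3.1 Notations

We write $[N]=\{0,\dots,N-1\}$ and $\lfloor x\rceil=\lfloor x+\frac12\rfloor$. Elements of the prime field $\mathbb F=\mathbb F_p$ are identified with the integers in $(-p/2,p/2)$.

A *tensor* is an $m\times n$ array, where $m$ and $n\ge2$ are powers of two. Operations on tensors are entrywise unless stated otherwise. A tensor is *derived* if it is a polynomial in committed tensors and committed vectors with one value per row. We put $\Gamma=2mn\ge4$.

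### 3.2 The attention mechanism

The input is a committed integer tensor $\mathbf Z$, the matrix product $\mathbf Q\mathbf K^\top$, with entries of magnitude below $p/4$. Let $\sigma=\gamma\sqrt d$, where $\gamma$ is the scaling factor of $\mathbf Z$ and $d$ is the head dimension. For a row $\mathbf z$, define

$$
s(\mathbf z)_j=\frac{e^{z_j/\sigma}}{\sum_l e^{z_l/\sigma}}.
$$

The output is an integer row $\mathbf y$ at an integer scale $\theta\ge1$. Its error is $\|\mathbf y/\theta-s(\mathbf z)\|_1$.

An integer $B$ bounds the input range, and we assume $1\le\sigma\le B$. A row is *admissible* if $\max_j z_j-\min_j z_j<B$. Every row handled by `zkAttn` is admissible.

### 3.3 Sumcheck and lookup arguments

We use three known tools.

**Sumcheck** [8]. Let $\mathbf S$ be derived by a circuit with $a$ gates. Let $\boldsymbol\Omega$ be a public tensor whose multilinear extension the verifier can evaluate. A claim about $\langle\boldsymbol\Omega,\mathbf S\rangle$ reduces to evaluations of the committed tensors by $O(a)$ sumchecks of constant degree. The prover performs $O(a\,mn)$ field operations and commits to no further tensor. Row sums and row products take $O(\log n)$ more sumchecks and $O(mn)$ more operations.

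**`tlookup`** [1, Theorems 7.2 and 7.3], based on [7]. This proves that corresponding entries of two committed tensors form rows of a public table of size $N\le mn$. It commits to one more tensor and two vectors of length $O(N)$. Its completeness error is $O(N/p)$ and its soundness error is negligible.

**Scalar range proofs.** To show that a scalar lies in $[E]$, the prover commits to $a=\lceil\log_2E\rceil$ bits with weights $1,2,\dots,2^{a-2},E-2^{a-1}$ and proves that they are bits.

### 3.4 Settings and security assumptions

We keep the setting of [1]. The security parameter is $\lambda$, the field has size $\Omega(2^{2\lambda})$, all dimensions are polynomial in $\lambda$, and the verifier is semi-honest. Commitments are hiding, binding and extractable, as with Hyrax [9]. Soundness proofs may therefore treat a tensor as fixed once it is committed.

## 4 `tsign`: exact range proofs without tables

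We first bound all entries of a tensor up to a factor $\Gamma$. The following is a bilinear form of the test in [3].

**Lemma 4.1.** Let $E$ be a positive integer with $4E<p$, and suppose $|\mathbf S_{ij}|\ge2E$ for some $i,j$. For uniform $\mathbf a\in\{0,1\}^m$ and $\mathbf a'\in\{0,1\}^n$,

$$
\Pr\left[\mathbf a^\top\mathbf S\,\mathbf a'\in[E]\right]\le\tfrac34 .
$$

*Proof.* Fix all bits except $a_i$ and $a'_j$. The four possible values of the form satisfy $\phi_{11}-\phi_{10}-\phi_{01}+\phi_{00}=\mathbf S_{ij}$ in $\mathbb F$. If all four lay in $[E]$, we would have $|\mathbf S_{ij}|\le2E-2$. ∎

> **Protocol 1.** The input is a derived tensor $\mathbf S$ and a positive integer $G$.
>
> `tshort`$(\mathbf S,G)$:
>
> 1. The verifier sends $3\lambda$ independent uniform pairs $(\mathbf a_l,\mathbf a'_l)$.
> 2. The prover commits to each $\phi_l=\mathbf a_l^\top\mathbf S\,\mathbf a'_l$ and proves $\phi_l\in[mnG]$.
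> 3. The verifier sends a random $\beta\in\mathbb F$. The parties run the sumcheck for $\langle\sum_l\beta^l\mathbf a_l\mathbf a_l'^\top,\mathbf S\rangle=\sum_l\beta^l\phi_l$.
>
> `tsign`$(\mathbf S,G)$, with $C=4\Gamma^2G$:
>
> 1. The prover commits to $\mathbf U=\lfloor\sqrt{C\mathbf S}\rfloor$. Let $\mathbf R$ be the derived tensor $C\mathbf S-\mathbf U^2$.
> 2. The parties run `tshort`$(\mathbf S,G)$, `tshort`$(\mathbf U,2\Gamma G)$ and `tshort`$(\mathbf R,4\Gamma G)$.

**Lemma 4.2.** Suppose $p>6\Gamma^4G^2$. If all entries of $\mathbf S$ lie in $[G]$, the honest prover passes both procedures. For any efficient prover, except with negligible probability:

- acceptance of `tshort`$(\mathbf S,G)$ implies $|\mathbf S_{ij}|<\Gamma G$ for all $i,j$;
- acceptance of `tsign`$(\mathbf S,G)$ implies $0\le\mathbf S_{ij}<\Gamma G$ for all $i,j$.

*Proof.* An honest projection lies in $[mnG]$. An honest entry has $U<\sqrt{CG}=2\Gamma G$ and $0\le R\le2U<4\Gamma G$. This gives completeness.

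Step 3 of `tshort` rejects incorrect values $\phi_l$ except with negligible probability. If some entry has magnitude at least $\Gamma G$, Lemma 4.1 shows that the correct values all lie in range with probability at most $(3/4)^{3\lambda}<2^{-\lambda}$. Since $8\Gamma^2G<p$, that lemma also applies to the other two calls in `tsign`.

After `tsign` accepts, every entry thus satisfies

$$
|S|<\Gamma G,\qquad |U|<2\Gamma^2G,\qquad |R|<4\Gamma^2G=C.
$$

The integer $CS-U^2-R$ is divisible by $p$. Its magnitude is less than

$$
4\Gamma^3G^2+4\Gamma^4G^2+4\Gamma^2G\le6\Gamma^4G^2<p,
$$

so it is zero. Hence $CS\ge R>-C$, and the integer $S$ is nonnegative. ∎

**Example 4.3 (Rescaling).** Let $\mathbf A$ have entries in $[G]$, and let $1\le D\le G$. To prove $\mathbf A'=\lfloor\mathbf A/D\rfloor$, run `tshort` on $\mathbf A'$. Then run `tsign` on $\mathbf A-D\mathbf A'$ and on $D-1-(\mathbf A-D\mathbf A')$. This takes three committed tensors and no lookup, for every such $D$.

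## 5 `zkSoft`: a one-lookup ZKP for Softmax

### 5.1 Formulation of `zkSoft`

The construction has three integer parameters: a base $b\ge2$, a precision of $\nu\ge2$ digits, and a growth factor $f\ge2$. Put

$$
k=\lceil\log_f\nu\rceil,\qquad \kappa=b^{-\nu},\qquad \nu_i=\min(f^i,\nu)\quad(0\le i\le k).
$$

Thus $1=\nu_0<\dots<\nu_k=\nu$. We require $16k\kappa\le1$. The scales of the table and of the polynomials are

$$
F=nb^\nu,\qquad D=b^{\nu+(f-1)(\nu-1)}.
$$

Since $\sigma$ may be irrational, we align the input with base $b$ using

$$
c=\lceil b^\nu/\sigma\rceil,\qquad g=\lfloor c\sigma/b^\nu\rfloor\ge1,\qquad \alpha=\frac{gb^\nu}{c\sigma}\in(\tfrac12,1].
$$

**The table.** Let $H=\lfloor(b/\alpha)\ln F\rfloor+1$ and

$$
\mathcal T=\left\{\left(h,\lfloor Fe^{-\alpha h/b}\rfloor\right):0\le h\le H\right\}.
$$

It has at most $2b\ln F+2$ rows. Its second column is zero exactly when $h=H$.

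**The segments.** Let $T_i=b^{\nu_i-\nu_{i-1}}$. For an integer $x\ge0$, write

$$
cx=g\left(hb^{\nu-1}+\sum_{i=1}^k t_ib^{\nu-\nu_i}\right)+\rho. \tag{2}
$$

If $cx<gHb^{\nu-1}$, take the unique solution with $h\in[H]$, $t_i\in[T_i]$ and $\rho\in[g]$. Otherwise call $x$ a *tail input*, and take $h=H$ and all $t_i=0$.

**The exponential.** Let $d_i=\lceil\nu/\nu_{i-1}\rceil\ge2$, and define the integer polynomials

$$
P_i(t)=\sum_{l=0}^{d_i-1}\left\lfloor\frac{D(-\alpha b^{-\nu_i})^l}{l!}\right\rceil t^l .
$$

Let $v_0$ be the table value at $h$. Set

$$
w_i=v_{i-1}P_i(t_i)\quad(1\le i\le k),\qquad v_i=\lfloor w_i/D\rfloor\quad(1\le i<k), \tag{3}
$$

and write $w(x)=w_k$.

**Lemma 5.1.** For every integer $x\ge0$, all $w_i$ lie in $[0,\frac54DF]$. There is also a real number $q>0$ with

$$
\left|\ln q+\frac x\sigma\right|\le4k\kappa,\qquad 0\le q-\frac{w(x)}{DF}\le\frac{5k}{4F}.
$$

The proof is in Appendix A.1.

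**The output.** For a row $\mathbf z$, define

$$
\mu=\max_jz_j,\qquad x_j=\mu-z_j,\qquad W=\sum_jw(x_j),\qquad y_j=\left\lfloor\frac{\theta\,w(x_j)}W\right\rceil. \tag{4}
$$

### 5.2 `zkSoft`: the main protocol

Let

$$
G=\max\{cB,\ gF,\ 4nDF,\ \theta+1\},\qquad\text{and assume}\quad p>6\Gamma^4G^2. \tag{5}
$$

Below, a scalar symbol stands for the tensor of its values. The symbols $\mu$ and $W$ have one value per row.

> **Protocol 2 (`zkSoft`).**
>
> **Setup.** Commit to the public table $\mathcal T$.
>
> **Compute.** The prover evaluates (2)–(4). It commits to the vectors $\mu,W$ and the $2k+2$ tensors $h,\ t_1,\dots,t_k,\ v_0,\dots,v_{k-1},\ y$.
>
> The derived tensors are $x=\mu-z$, the remainder $\rho$ of (2), the products $w_i$ of (3), and $\zeta=2\theta w_k+W-2Wy$.
>
> **Prove.**
>
> 1. Run `tlookup` for $(h,v_0)\in\mathcal T$.
> 2. Run `tshort` with bound $G$ on $x$, on $y$, and on all $t_i$ and $v_i$.
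> 3. Prove by sumcheck that each row of $x$ has product $0$ and each row of $w_k$ has sum $W$.
> 4. Run `tsign` with bound $G$ on these $3k+2$ tensors:
>    - (a) $t_i(T_i-1-t_i)$, for $1\le i\le k$;
>    - (b) $\rho$ and $v_0(g-1-\rho)$;
>    - (c) $w_i-Dv_i$ and $D-1-(w_i-Dv_i)$, for $1\le i<k$;
>    - (d) $\zeta$ and $2W-1-\zeta$.

The factor $v_0$ in (b) switches off the upper bound on $\rho$ for tail inputs. These two tests replace all $L+M$ outer segments of `zkAttn`.

## 6 Putting everything together

`zkSoft` takes the same input as the Softmax step of `zkAttn` and returns a tensor $\mathbf Y$ at the same scale. It can therefore be placed between the sumchecks of [1] for the matrix products $\mathbf Q\mathbf K^\top$ and $\mathbf Y\mathbf V$. The rest of zkLLM is unchanged.

If every row has error at most $\varepsilon$, each entry of $\mathbf Y\mathbf V/\theta$ is within $\varepsilon\max_{i,j}|\mathbf V_{ij}|$ of exact attention on the committed inputs.

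## 7 Analysis

Our main result combines the error, security and overhead bounds of this section. Proofs are in Appendix A.

**Theorem 7.1 (Main theorem).** There is an absolute constant $C_0$ with the following property. Let $0<\delta\le\frac12$, and suppose

$$
C_0\ln^2(n/\delta)\le N\le mn,\qquad \log p\ge C_0\log(mnB\theta/\delta).
$$

Put $r=\lceil\log_N(1/\delta)\rceil$. Then `zkSoft` can be configured so that:

1. The output (4) has error at most $\dfrac n{2\theta}+\delta$ on every row.
2. Except with negligible probability, this output is accepted when all rows are admissible, and no efficient prover gets another output accepted.
3. There is one lookup per entry, into a table of at most $N$ rows.
4. The prover commits to $5\lceil\log_2(3r+5)\rceil+5$ tensors.

The theorem has several consequences.

- Taking $\delta=\eta n/\theta$ gives error $(\frac12+\eta)n/\theta$ in place of (1). Squaring $\delta$ adds only $O(1)$ tensors.
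- Here $r$ counts the base-$N$ digits of precision, as the middle segments do in `zkAttn`. That protocol rounds its shift, so it needs $\sigma=\Omega(1/\delta)$ to reach error $\delta$. If $\sigma\ge1/\delta$ and its tables have at most $N$ rows, then $N^K\ge B\ge1/\delta$, and so $r\le K$.
- A field of $O(r\log(1/\delta)+\log(mnB\theta))$ bits allows $f=\nu$. Then $k=1$, and ten tensors suffice for every $r$.

### 7.1 Error analysis on `zkSoft`

**Theorem 7.2 (Error bound).** For every integer row $\mathbf z$, we have $W>0$, and the output (4) satisfies

$$
\|\mathbf y/\theta-s(\mathbf z)\|_1\le\frac n{2\theta}+8k\,b^{-\nu}.
$$

### 7.2 Security and privacy analysis

**Theorem 7.3 (Completeness and soundness).** Assume (5). If all rows are admissible, the honest prover is rejected with probability $O(|\mathcal T|/p)$. For every input and every efficient prover, the probability of acceptance with an output other than (4) is negligible.

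Privacy follows as in [1, Theorem 7.4], under the same assumption that the zero-knowledge variants of sumcheck and of the evaluation proofs are used. The verifier sends only random coins. The prover sends only hiding commitments and messages of those subprotocols. In particular, the projections $\phi_l$ are never opened.

### 7.3 Overhead analysis

The prover commits to $2k+2$ tensors in Compute, $3k+2$ in `tsign` and one in `tlookup`. The total is $5k+5$, including the output. Condition (5) requires a field of

$$
O\big(f\nu\log b+\log(mnB\theta)\big) \tag{6}
$$

bits. The scalar range proofs add $O(k\lambda\log p)$ committed bits in total.

Since $\sum_id_i\le2\nu+k$, Horner's rule gives circuits of total size $O(\nu)$ for the derived tensors. The sumchecks thus take $O(\nu mn)$ field operations. The witness also needs $O(kmn)$ integer divisions and square roots.

The projections and their weight tensors take $O(k\lambda mn)$ field additions. This is the order of the number of group operations needed to commit to $k$ tensors by double-and-add.

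With Hyrax, the tensor commitments contain $O(k\sqrt{mn})$ group elements, compared with $O(K\sqrt{mn})$ for `zkAttn`. For the projections, the verifier sends $O(k\lambda(m+n))$ bits and performs $O(k\lambda(m+n))$ field operations.

### 7.4 Lower bounds

The constant $\frac12$ in Theorem 7.1 cannot be improved by any protocol.

**Theorem 7.4 (Any output).** Suppose $\theta\ge n$ and $B>\sigma\ln(2\theta)+1$. On some admissible row, every integer output has error at least $e^{-1/\sigma}(n-1)/(2\theta)$.

Next, define a *product scheme*. It computes $\hat z=\sigma\ln\sum_je^{z_j/\sigma}$ and $x_j=\lfloor\hat z\rceil-z_j$. It writes $x_j\in[B]$ in a mixed radix, with radices between $2$ and $N$. It outputs $y(x_j)=\prod_lA_l(x_j^{(l)})$ for arbitrary integer tables $A_l$. This covers `zkAttn` with every choice of segments and scaling factors.

**Theorem 7.5 (Products of tables).** Suppose $B\ge\sigma\ln(2n\sigma)+2$. Let a product scheme have error at most $\varepsilon$ on every row where it is defined. If $1/\sigma\le\varepsilon\le N^{-r}/24$ for an integer $r\ge1$, then

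$$
\varepsilon\ge\tfrac1{24}(2\theta)^{-2/(r+1)}.
$$

Thus, once the accuracy calls for $r$ full tables, retuning can at most double the exponent in (1). A product scheme needs $\Omega(r\log(1/\varepsilon))$ bits just to hold its output.

Finally, define an *entrywise gadget*. On input $x\in[B]$, the prover selects one row from each of $\ell$ tables of size at most $N$. The verifier checks polynomial identities in $x$ and the selected values, and the output is another such polynomial. All these polynomials have degree at most $J\ge1$ in $x$. Digit decompositions and digit-based truncations have this form, with a bit counted as a lookup into $\{0,1\}$. Advice that comes from no table is outside the model.

Call the gadget *correct* if every $x$ has an accepted selection and every accepted output is within $\theta/10$ of $\theta e^{-x/\sigma}$.

**Theorem 7.6 (Entrywise gadgets).** If $p>\max(B,2^{J+2}\theta)$ and $B-1>7\sigma J^2$, every correct gadget has $\ell\ge\log_N(B/J)$.

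For $B=N^K$ and $J<N$, this gives $\ell\ge K$. `zkSoft` avoids the bound because its advice is checked by projections across many entries.

## 8 Concrete parameters

The experiments of [1] use sequence length $2^{11}$, input scaling factor $2^{64}$, and $K=5$ tables of size $2^{16}$, with $L=3$. We therefore take $m=n=2^{11}$, $B=2^{80}$ and any $\sigma\in[2^{64},2^{69}]$.

Choose $b=2^{11}$, $\nu=f=2$ and $\theta=2^{32}$. Then

$$
k=c=1,\qquad F=D=2^{33},\qquad g\le2^{47},\qquad G=2^{80},\qquad \Gamma=2^{23}.
$$

Condition (5) reads $p>6\cdot2^{252}$. The BLS12-381 scalar field used in [1] has $p>7\cdot2^{252}$, so it suffices. Since $\alpha>1-2^{-42}$, the table has fewer than $47{,}000$ rows.

| | `zkAttn` | `zkSoft` |
|---|---|---|
| $\ell_1$ error | about $10^{-2}$, as reported in [1] | at most $9\cdot2^{-22}<2.2\times10^{-6}$ |
| Lookups per entry | at least 5 | 1 |
| Committed tensors besides $\mathbf Z$ | at least 13 | 10 |
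| Unique accepted output | no | yes |

The count of 13 consists of five digit tensors, two value tensors, the output, and one tensor for each lookup. At these parameters, Theorem 7.6 shows that every entrywise gadget with $J\le16$ needs at least five lookups.

## 9 Related works

**Softmax in verifiable inference.** Digit tables for the exponential appear in SiRnn [10], for secure computation. Hao et al. [11] give lookup-based ZKPs for decomposition and truncation. Later lookup-based systems include zkGPT [12], DeepProve [13] and Jolt Atlas [16]. Aïvodji et al. [15] point out the freedom left by a normalization tolerance. Sable [14] proves a uniquely determined integer Softmax over a 31-bit field, using a large table and additional range lookups. Shifting by the maximum and proving a division are standard. The new point here is to obtain the optimal error with one lookup and logarithmically many tensors.

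**Approximation methods.** ZIP [17], Kurik and Laud [18], and Sridhar et al. [19] study high-precision approximations for ZKPs. Approximate sumcheck [20] and Spain [21] instead allow numerical slack in the proof system. Our constraints are exact and determine the output.

**Range proofs.** Scaling a value so that a loose proof about a square becomes exact is Boudot's idea [2]. Gentry, Halevi and Lyubashevsky [4] and Sharp [5] combine batched shortness tests with sums of squares. `tsign` is an adaptation of these ideas. Its bilinear challenges keep the verifier's work proportional to $m+n$ rather than $mn$.

## 10 Conclusion

The optimal Softmax error at scale $\theta$ is $(\frac12+o(1))n/\theta$, and one lookup per entry suffices to certify it. The decaying exponent of `zkAttn` is inherent in products of tables, and its $K$ lookups are inherent in entrywise gadgets.

Our protocol needs a prime whose bit length is a constant multiple of $\log(mnB\theta/\delta)$. It therefore does not apply directly to 31-bit or 64-bit fields. Its auxiliary tensors also have wider entries than digit tensors, so the practical gain remains to be measured.

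## A Appendix of Section 7

### A.1 Appendix on error analysis

**Proof of Lemma 5.1.** For a tail input, all $w_i$ vanish. Also $x/\sigma\ge\alpha H/b>\ln F$, so $q=e^{-x/\sigma}<1/F$ has the required properties.

For any other input, dividing (2) by $c\sigma$ gives

$$
\frac x\sigma=\frac{\alpha h}b+\sum_{i=1}^k\tau_i+\frac\rho{c\sigma},\qquad \tau_i:=\alpha t_ib^{-\nu_i}.
$$

Here $0\le\tau_i<b^{-\nu_{i-1}}\le\frac12$ and $0\le\rho/(c\sigma)<\kappa$.

Put $\pi_i=P_i(t_i)/D$. Truncating the series of $e^{-\tau_i}$ after $d_i$ terms costs at most $\tau_i^{d_i}/d_i!\le\kappa/2$. The constant coefficient of $P_i$ is exact. Rounding the other coefficients changes $P_i(t_i)$ by at most

$$
\frac12\sum_{l=1}^{d_i-1}T_i^l\le T_i^{d_i-1}\le b^{(f-1)\nu_{i-1}(d_i-1)}\le b^{(f-1)(\nu-1)}=\kappa D.
$$

Hence $|\pi_i-e^{-\tau_i}|\le\frac32\kappa$, and

$$
|\pi_ie^{\tau_i}-1|\le\tfrac32\sqrt e\,\kappa\le\tfrac52\kappa.
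$$

Since $\kappa\le\frac1{16}$, it follows that $\pi_i>0$ and $|\ln\pi_i+\tau_i|\le3\kappa$.

Take $q=e^{-\alpha h/b}\prod_i\pi_i$. Then $|\ln q+x/\sigma|\le(3k+1)\kappa\le4k\kappa$. Every subproduct of the $\pi_i$ is at most $e^{3k\kappa}\le e^{3/16}<\frac54$, which gives the bound on the $w_i$.

Without the floors in $v_0,\dots,v_{k-1}$, we would have $w_k/D=Fq$. Each of these $k$ floors loses less than $1$, and the loss is then multiplied by a subproduct of the $\pi_i$. Therefore $0\le Fq-w_k/D\le\frac54k$. ∎

**Proof of Theorem 7.2.** Let $q_j$ be given by Lemma 5.1 for $x_j$, and put $\omega_j=w(x_j)/(DF)$. Some $x_j$ is zero, so $\|\mathbf q\|_1\ge e^{-1/4}>\frac34$. Also

$$
\|\mathbf q-\boldsymbol\omega\|_1\le\frac{5kn}{4F}=\frac54k\kappa\le\frac5{64}.
$$

Thus $W>0$, and

$$
\left\|\frac{\boldsymbol\omega}{\|\boldsymbol\omega\|_1}-\frac{\mathbf q}{\|\mathbf q\|_1}\right\|_1\le\frac{2\|\mathbf q-\boldsymbol\omega\|_1}{\|\mathbf q\|_1}\le4k\kappa.
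$$

At a point where Softmax has value $\mathbf s$, its derivative in direction $\mathbf u$ has coordinates $s_j(u_j-\bar u)$, with $\bar u=\sum_js_ju_j$. By Cauchy–Schwarz, this derivative has $\ell_1$ norm at most $(\sum_js_ju_j^2)^{1/2}\le\|\mathbf u\|_\infty$. The logits $\ln q_j$ and $-x_j/\sigma$ differ by at most $4k\kappa$, so

$$
\left\|\frac{\mathbf q}{\|\mathbf q\|_1}-s(\mathbf z)\right\|_1\le4k\kappa.
$$

The rounding in (4) adds at most $1/(2\theta)$ in each coordinate. Summing the three errors proves the theorem. ∎

### A.2 Appendix on security analysis

**Proof of Theorem 7.3.**

*Completeness.* We check that every tested value lies in $[G]$. All are nonnegative by construction.

In Step 2, we have $x<B$, $t_i<b^\nu$, $v_i\le\frac54F$ and $y\le\theta$. In Step 4:

- (a) The values are below $b^{2\nu}\le DF$.
- (b) We have $\rho\le cx<cB$. The second value is zero for a tail input, and is below $gF$ otherwise.
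- (c) Both values are below $D$.
- (d) Both values are below $2W\le\frac52nDF$.

The identities in Step 3 hold exactly. By Lemma 4.2, only `tlookup` can reject the honest prover.

*Soundness.* Exclude the negligible event that a subprotocol accepts a false statement. Then $(h,v_0)\in\mathcal T$, and $x,y,t_i,v_i$ are integers of magnitude below $\Gamma G$.

We take the tests of Step 4 in order. We will see that each tested expression, evaluated over the integers, has magnitude at most $2\Gamma^2G^2<p/2$. It then equals its representative in $\mathbb F$, and Lemma 4.2 shows that it lies in $[\Gamma G]$.

(a) The magnitude is at most $\Gamma G(\Gamma G+G)\le2\Gamma^2G^2$. Nonnegativity gives $t_i\in[T_i]$.

(b) We have $|cx|\le\Gamma G^2$. The term subtracted from $cx$ to form $\rho$ is nonnegative and less than

$$
g(H+1)b^{\nu-1}\le gF(2\ln F+1)\le G^2.
$$

So (2) holds over the integers, with $0\le\rho<\Gamma G$. In particular, $x\ge0$. The second expression now has magnitude at most $\Gamma G^2$, so it is nonnegative.

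If $h<H$, then $v_0\ge1$, which forces $\rho\in[g]$. Thus $x$ is not a tail input, and (2) is its unique decomposition. If $h=H$, then $x$ is a tail input and $v_0=0$.

(c) Suppose $v_{i-1}$ has its honest value. Then so does $w_i$. This also holds for a tail input, where both are zero whatever $t_i$ is. Hence $0\le w_i\le G$.

For $i<k$, both expressions in (c) have magnitude at most $2G+\Gamma G^2$. Their nonnegativity gives $v_i=\lfloor w_i/D\rfloor$. By induction, $w_k=w(x)$.

Before (d), we use Step 3. Each row has some $x_l=0$, so $x_j\equiv z_l-z_j\pmod p$. Both sides have magnitude below $p/2$, so they are equal. All $x_j$ are nonnegative, and hence $z_l$ is the row maximum. The sum $\sum_jw(x_j)$ is below $G/2$, so the committed $W$ equals it. By Theorem 7.2, $W>0$.

(d) Both expressions have magnitude at most $2G^2+2G+\Gamma G^2\le2\Gamma^2G^2$. Their nonnegativity gives

$$
0\le2\theta w(x)+W-2Wy<2W.
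$$

This says exactly that $y=\lfloor\theta w(x)/W\rceil$. ∎

**Proof of Theorem 7.1.** Choose

$$
f=2,\qquad \nu=3r+5,\qquad b=\lceil\delta^{-1/(2r)}\rceil\ge2.
$$

Then $k=\lceil\log_2(3r+5)\rceil\le2^{r+1}$, and $b^\nu\ge2^{r+5}/\delta\ge16k/\delta$. So $16k\kappa\le1$, and Theorem 7.2 gives item 1.

We have $b\le2\delta^{-1/(2r)}\le2\sqrt N$ and $\nu\le8r$, so $b^\nu\le2^\nu\delta^{-4}$. Since $r\le\lceil\log_2(1/\delta)\rceil$, it follows that $\nu\log b=O(\log(1/\delta))$. By (6), condition (5) holds when $C_0$ is large enough. Theorem 7.3 then gives item 2.

The table has $O(\sqrt N\ln(n/\delta))$ rows, which is at most $N$ for large $C_0$. This gives item 3. Item 4 is the count $5k+5$ of Section 7.3. ∎

### A.3 Appendix on lower bounds

For an integer $a\ge0$, let $\mathbf z^{(a)}=(0,-a,\dots,-a)$.

**Proof of Theorem 7.4.** The last $n-1$ coordinates of $s(\mathbf z^{(a)})$ all equal

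$$
\psi(a)=\frac1{e^{a/\sigma}+n-1}.
$$

We have $\theta\psi(0)\ge1$ and $\psi(a)\ge e^{-1/\sigma}\psi(a-1)$.

Take the least $a$ with $\theta\psi(a)\le\frac12$. Then $a\le\lceil\sigma\ln(2\theta)\rceil<B$, so the row is admissible. Moreover $\frac12e^{-1/\sigma}<\theta\psi(a)\le\frac12$. Thus $n-1$ coordinates of $\theta s(\mathbf z^{(a)})$ are at distance at least $\frac12e^{-1/\sigma}$ from every integer. ∎

**Proof of Theorem 7.5.** We first pass from rows to single inputs. Let $a$ increase from $0$ to $a^*=\lceil\sigma\ln(2n\sigma)\rceil$. The shift of $\mathbf z^{(a)}$ is

$$
\hat z=\sigma\ln\left(1+(n-1)e^{-a/\sigma}\right).
$$

It falls from $\sigma\ln n>2\sigma/3$ to below $\frac12$, in steps smaller than $1$. So $x_0=\lfloor\hat z\rceil$ takes every integer value in $[0,2\sigma/3]$. Since $a+\hat z$ increases with $a$, all $x_j$ are at most $a^*<B$. The scheme is therefore defined on these rows.

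The first Softmax coordinate is $e^{-\hat z/\sigma}$, which is within $1/(2\sigma)$ of $e^{-x_0/\sigma}$. With $\xi=2\varepsilon\le\frac1{24}$, we obtain

$$
|y(x)/\theta-e^{-x/\sigma}|\le\xi\qquad\text{for all integers }0\le x\le2\sigma/3. \tag{7}
$$

Let $1=B_0<B_1<\dots<B_K=B$ be the place values. Let $l_0$ be the last index with $B_{l_0}\le8\xi\sigma$. It exists because $\xi\sigma\ge2$. Since $B>\sigma$ and $8\xi N^r\le\frac23$, the next $r$ indices also exist, and

$$
B_{l_0+i}\le8\xi N^i\sigma\le2\sigma/3\qquad(0\le i\le r).
$$

Fix $l=l_0+i$ with $0\le i<r$. Consider the inputs $0,B_l,2B_l,\dots,B_{l+1}-B_l$, which differ only in digit $l$. The last is at least $B_{l+1}/2>4\xi\sigma$. Since $1-e^{-4\xi}\ge2\xi$, inequality (7) shows that $y$ is not constant on these inputs.

Some consecutive pair of outputs therefore differs by a nonzero multiple of $y(0)/A_l(0)$. By (7), that difference has magnitude at most

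$$
\theta(B_l/\sigma+2\xi)\le10\xi N^i\theta.
$$

Since $y(0)\ge(1-\xi)\theta$, we get $|A_l(0)|\ge1/(12\xi N^i)$.

Every other factor of $y(0)$ is a nonzero integer. Using $N^{-r}\ge12\xi$, we conclude that

$$
2\theta\ge y(0)\ge(12\xi)^{-r}N^{-r(r-1)/2}\ge(12\xi)^{-(r+1)/2}.
$$

Substituting $\xi=2\varepsilon$ proves the claim. ∎

**Proof of Theorem 7.6.** There are at most $N^\ell$ selections. It suffices to show that each is accepted for at most $J$ inputs.

Suppose one selection is accepted for more than $J$ inputs. Its identities then vanish as polynomials in $x$, so it is accepted for every $x\in[B]$. Its output $y(x)$ is a polynomial of degree at most $J$ over $\mathbb F$, with values in $[-0.1\theta,1.1\theta]$ on $[B]$.

The $(J+1)$-th finite differences of these integers are divisible by $p$. They have magnitude at most $1.1\cdot2^{J+1}\theta<p$, so they vanish. Thus $y/\theta$ agrees on $[B]$ with a real polynomial $\varphi$ of degree at most $J$.

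We finish with the argument used in [22]. Let $\Lambda$ be the maximum of $|\varphi'|$ on $[0,B-1]$. Correctness gives

$$
\varphi(0)-\varphi(\lceil\sigma\rceil)\ge0.8-e^{-1}>0.4,
$$

so $\Lambda\ge1/(5\sigma)$.

Every point of $[0,B-1]$ is within $\frac12$ of an integer in $[B]$. The values of $\varphi$ there thus lie in an interval of length $1.2+\Lambda$. Markov's inequality for polynomials gives

$$
\Lambda\le\frac{J^2(1.2+\Lambda)}{B-1}.
$$

Hence $B-1\le J^2(6\sigma+1)\le7\sigma J^2$, contrary to the hypothesis. ∎
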